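# The terminal accuracy of the adaptive thresholding algorithm with suboptimal feedbacks for large systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive null space tuning algorithm with hard thresholding and suboptimal feedbacks (AdptNST+HT+subOptFB) keeps $k$ entries at iteration $k$. It therefore leaves the range of every restricted isometry condition and halts after $N$ iterations. We determine how close to the signal it halts. Let the measurement matrix be a random $M\times N$ Parseval frame, let $s\log(N/M)\ll M\ll N$, and fix the feedback parameter $\lambda\ge1$. If $M\gg\sqrt{N\log N}$, the worst relative error of the final iterate over all $s$-sparse signals is
$$\exp\Big(-(1+o(1))\frac{(1+1/\lambda)M^2}{4N\log(N/M)}\Big).$$
If $M\ll\sqrt{N\log N}$, no iterate recovers any such signal. Thus the algorithm does not converge to the signal, but above the threshold it needs no stopping rule. We also obtain the error exponent at every iteration and a noise bound for the whole run.

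## I. Introduction

Compressive sensing asks for an $s$-sparse vector $x\in\mathbb R^N$ given
$$y=Ax+e,\qquad A\in\mathbb R^{M\times N},\quad M\ll N,$$
where $e$ is a measurement error. Iterative hard thresholding [5] and hard thresholding pursuit [6] alternate between reducing the residual and keeping the $s$ largest entries. Alternating projections [8] and null space tuning with feedbacks [2] do the same while returning to the affine space $\{z:Az=y\}$ at every iteration.

When $s$ is unknown, one can let the support grow. Graded hard thresholding pursuit [7] keeps $k$ entries at iteration $k$ and solves a least squares problem on them. Song, Li and Han [1] combined this schedule with null space tuning and replaced the least squares step by a multiplication by $\lambda^{-1}$. The resulting algorithm, AdptNST+HT+subOptFB, inverts no submatrix.

The error bound of [1] at iteration $k$ requires the preconditioned restricted isometry (P-RIP) condition $\gamma_{2k+s-1}<\sqrt2/4$. Later work on exact feedbacks [3], [4] uses conditions of the form $2\gamma^2+\delta^2<1$, with the same growing orders for the adaptive schemes. These conditions have two limitations. First, $\gamma_k=1$ for $k>M$, so they cannot hold throughout a run. Second, $\gamma_1\ge1-M/N$, so they do not hold at all when $M\ll N$.

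Exact feedbacks can finish in finitely many steps before the first limitation matters. Suboptimal feedbacks only reduce the error by a factor at each step. This raises the question studied here: *where does the adaptive algorithm end if it is never stopped?*

We answer it for random Parseval frames, with upper and lower bounds whose exponents agree, including the constant $1/4$. The mechanism is as follows. Once the true support has been found, each further index is the one most correlated with the residual. These choices turn the error vector toward the worst conditioned sparse direction of $A$. The contraction rate then decays so quickly that its sum over the run is finite on the scale of the problem, and the sum can be computed.

Sparsity-seeking methods run to completion were studied in [9], for the different purpose of measuring how they fit noise. Our matrix estimates are standard in kind: they are union bounds as in [10], [11] and a counting form of the quotient property [12]. The treatment of signal entries of many sizes adapts an idea of Zhang [13]. The main new tool is Lemma III.1, which measures the effect of newly selected indices while the support keeps changing.

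We write $S=\operatorname{supp}(x)$ and $\|\cdot\|$ for the Euclidean or spectral norm. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $A_T$ consists of the columns indexed by $T$. Logarithms are natural. Limits are taken as $N\to\infty$, the other parameters may depend on $N$, and asymptotic inequalities are asserted for large $N$. The letters $c,C$ denote positive constants.

## II. Preliminary results

### A. Problem statements

Let $G$ be an $M\times N$ standard Gaussian matrix and let $A=(GG^*)^{-1/2}G$, so that $AA^*=I$. Fix $\lambda\in(0,\infty]$. Starting from $\mu^0=0$ and $T_0=\emptyset$, the algorithm computes, for $k=1,\dots,N$,
$$
\begin{cases}
x^k=\mu^{k-1}+A^*(y-A\mu^{k-1}),\\
T_k=\text{the indices of $k$ largest absolute entries of }x^k,\\
\mu^k_{T_k}=x^k_{T_k}+\lambda_k^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c},\qquad \mu^k_{T_k^c}=0.
\end{cases}\tag{1}
$$
Ties are broken arbitrarily, and $\lambda_k=\max\{\lambda,\|A_{T_k}\|^2\}$. For $\lambda\ge1$ we have $\lambda_k=\lambda$, and (1) is exactly the algorithm of [1]. For $\lambda<1$ the maximum is a safeguard against an expansive feedback. The final iterate satisfies $A\mu^N=y$, so further iterations would not move it.

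Put
$$\nu=\frac MN,\qquad L=\log\frac NM,\qquad \eta=\Big(1+\frac1\lambda\Big)\nu,\qquad \Gamma=\frac{\eta M}{L},\qquad \sigma=\frac{\|e\|}{\sqrt\nu},$$
and
$$B=\nu^{-1}A^*A,\qquad f(\mu)=\nu^{-1}\|y-A\mu\|^2,\qquad f_k=f(\mu^k).$$
For $\kappa\ge0$ define $\varphi(\kappa)\in[0,1)$ by
$$-\varphi-\log(1-\varphi)=\kappa,$$
and write $\kappa_k=2kL/M$ and $\varphi_k=\varphi(\kappa_k)$. Since $d\kappa=\varphi(1-\varphi)^{-1}d\varphi$,
$$\int_0^\kappa(1-\varphi)=\frac{\varphi(\kappa)^2}{2},\qquad \int_0^\kappa\frac1\varphi=-\log(1-\varphi(\kappa)).\tag{2}$$

### B. Properties characterized via restricted eigenvalues

**Definition II.1.** Let $\ell_k$ and $\Lambda_k$ be the minimum and maximum of $\langle v,Bv\rangle$ over $k$-sparse unit vectors $v$.

Since $\operatorname{tr}B=N$, we have $\ell_k\le1\le\Lambda_k$. The P-RIP constant of [2] is $\gamma_k=1-\nu\ell_k$, which gives the two limitations noted above.

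**Lemma II.2.** *Suppose that $\nu\to0$ and $M/L\to\infty$. There are events of probability tending to one on which the following hold.*

- **(P1)** *$\ell_k\ge1-\varphi_k-o(1)$, uniformly for $k=O(M/L)$.*
- **(P2)** *$\Lambda_k\le C(1+kL/M)$ for all $k$, and $\Lambda_k=1+o(1)$ for $k=o(M/L)$.*
- **(P3)** *For each fixed $a\in(0,1)$ and every $r\in\mathbb R^M$, at least $N\nu^a$ indices $j$ satisfy $(A^*r)_j^2\ge(1-o(1))\,2aL\|r\|^2/N$.*

**Proof.** For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie in $[\sqrt m-\sqrt n-t,\sqrt m+\sqrt n+t]$ with probability at least $1-2\exp(-t^2/2)$ [14]. Hence $\|N^{-1}GG^*-I\|=o(1)$ with probability tending to one. In that case $\langle v,Bv\rangle=(1+o(1))\|Gv\|^2/M$ uniformly in $v$.

Apply the same bound to all sets of $k$ columns, with $t^2=4k\log(\mathrm eN/k)$. A union bound gives, for all $k$,
$$\sqrt{\Lambda_k}\le(1+o(1))\Big(1+3\sqrt{k\log(\mathrm eN/k)/M}\Big).$$
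The function $k\log(\mathrm eN/k)$ is increasing. It is at most $2kL$ for $k\ge M/L$, and it equals $(1+o(1))\kappa M/2$ at $k=\lfloor\kappa M/2L\rfloor$ for fixed $\kappa>0$. This proves (P2).

For this last value of $k$, fix $0<l<1-\varphi(\kappa)$, so that $l-1-\log l>\kappa$. For a unit vector $v$, the Chernoff bound gives
$$\Pr(\|Gv\|^2\le lM)\le\exp\big(-M(l-1-\log l)/2\big).$$
For fixed $\tau>0$, the union over all supports of $\tau$-nets of the unit sphere has $\exp((1+o(1))\kappa M/2)$ points. A union bound and (P2) give $\sqrt{\ell_k}\ge\sqrt l-C_\kappa\tau-o(1)$. Monotonicity in $k$ and continuity of $\varphi$ give (P1).

For (P3), put $t=\sqrt{2aL}-L^{1/4}$. A standard Gaussian variable exceeds $t$ in absolute value with probability at least $4\nu^a$. For a fixed unit vector $w$, at least $2N\nu^a$ entries of $G^*w$ therefore exceed $t$ in absolute value, except with probability $\exp(-N\nu^a/2)$. Since $N\nu^a\gg ML$, this holds simultaneously on a $\nu$-net with at most $(3/\nu)^M$ points. As $\|G\|^2\le4N$, moving $w$ by at most $\nu$ changes at most $4N\nu^2\le N\nu^a$ entries by more than $1$. Now take $w$ proportional to $(GG^*)^{-1/2}r$.

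A diagonal argument combines these events for all fixed parameters. ∎

We work on these events from now on. The remaining arguments are deterministic.

**Definition II.3.** Let $0\le\rho\le2$ and $b\in\mathbb R^N$. Put
$$H=B-\rho I,\qquad q(p)=\langle p,Hp\rangle-2\langle b,p\rangle,\qquad g=Hp-b.$$
A *step of length* $\varepsilon>0$ takes a pair $(p,T)$ with $\operatorname{supp}(p)\subseteq T$ to $(p',T')$, where
$$z=p-\varepsilon g,\qquad p'=z_{T'}.$$
Two kinds of step are allowed. In a *feedback step*, $T'=T$. In a *selection step*, $|T'|=|T|+1$, and $|z_j|\ge|z_i|$ whenever $j\in T'\setminus T$ and $i\notin T'$. We write $E=T'\setminus T$ for the entering indices and $X=T\setminus T'$ for the leaving indices.

**Lemma II.4.** *For a step, let $d=p'-p$ and $\Delta=q(p)-q(p')$.*

1. *$\Delta\ge\varepsilon\|g_T\|^2+\|d\|^2/\varepsilon-\langle d,Hd\rangle$.*
2. *$\|d\|\le3\varepsilon\|g_{T\cup T'}\|$.*
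3. *If $b=0$ and $\langle d,Hd\rangle\le\|d\|^2/\varepsilon$, then $0\le\|p'\|^2-\|p\|^2+2\varepsilon q(p)\le\varepsilon\Delta$.*
4. *If $|T'|\le K$ and at least $2K$ entries of $Bp-b$ have absolute value at least $\theta$, then $|g_j|\ge\theta$ for all $j\in E$.*

**Proof.** We have $\|z_X\|\le\|z_E\|=\varepsilon\|g_E\|$. Thus $\|\varepsilon g+d\|=\|z-p'\|\le\|z_{T^c}\|=\varepsilon\|g_{T^c}\|$, that is,
$$-2\varepsilon\langle g,d\rangle-\|d\|^2\ge\varepsilon^2\|g_T\|^2.\tag{3}$$
Part 1 follows from $\Delta=-2\langle g,d\rangle-\langle d,Hd\rangle$.

Part 2 follows from $d=-\varepsilon g_{T'}-p_X$ and $p_X=z_X+\varepsilon g_X$.

If $b=0$, expanding $\langle\varepsilon g+d,p+d\rangle=0$ shows that $\|p'\|^2-\|p\|^2+2\varepsilon q(p)$ equals the left side of (3). This gives part 3.

Outside $T$ we have $g=Bp-b$. At least $K$ of the large entries lie outside $T$, and $E$ consists of at most $K$ largest entries there. This gives part 4. ∎

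Take $\rho=0$ and $b=A^*y/\nu$, so that $q-f$ is constant. Because $Ax^k=y$, the tail contribution $A_{T_k^c}x^k_{T_k^c}$ equals $y-Ax^k_{T_k}$. Hence iteration $k$ of (1) is a selection step of length $\nu$ followed by a feedback step of length $\nu/\lambda_k$. The second step is absent if $\lambda=\infty$. Both steps satisfy
$$\langle d,Bd\rangle\le\|d\|^2/\varepsilon.\tag{4}$$

**Lemma II.5.** *The function $f$ never increases in a step of (1), and for $k\le l\le N$,*
$$\|\mu^l-\mu^k\|\le\big(\sqrt{\eta(l-k)}+2\big)\sqrt{f_k}.$$

**Proof.** Let $\mathbb P=I-A^*A$. Lemma II.4(1) gives $\|\mathbb Pd\|^2\le\varepsilon\Delta$ for a selection step. For a feedback step, $d=-\varepsilon g_T$, and (4) gives $\|d\|^2\le\varepsilon\Delta$. By the Cauchy–Schwarz inequality, $\|\mathbb P(\mu^l-\mu^k)\|^2\le\eta(l-k)f_k$. The complementary component has norm $\|A(\mu^l-\mu^k)\|\le2\sqrt{\nu f_k}$. ∎

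## III. The analysis of AdptNST+HT+subOptFB over the whole run

### A. The main result

An entering index contributes little in the step in which it enters. Its effect builds up over many steps, during which other indices enter and leave. The next lemma bounds the accumulated effect. Its proof uses a difference of two squared gradient norms, in which the interaction between new and old indices cancels.

**Lemma III.1.** *Consider a block of $W$ iterations, each a selection step of length $\varepsilon_1$ followed by a feedback step of length $\varepsilon_2$ (absent if $\varepsilon_2=0$), where $\varepsilon_1+\varepsilon_2\ge\eta$. Suppose that all sets $T$ have size at most $k$ and that $\max\{\varepsilon_1,\varepsilon_2\}\Lambda_{2k}\le\zeta\le1/100$.*

*Let $1\le V\le W/3$ be an integer, and let $\Delta$ be the total decrease of $q$ in the block. Let $\sum'$ denote summation over the starting points of all iterations except the first $V$ and the last $V$. There is an integer $1\le n\le k$ such that, with*
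$$\Theta=\Big(\max\{\Lambda_n-\rho,\ \rho-\ell_k\}+30\zeta\Lambda_n+\frac2{\eta V}\Big)\Delta,$$
*the following hold.*

1. *If every entering index in the block has $|g_j|\ge\theta$, then*
$$(1-3\zeta)\max\{W-2V,\ n/2\}\,\theta^2\le\Theta.$$
2. *If $\rho=0$, then*
$${\sum}'\|g_{T^c}\|_\infty^2\le3\Theta,\qquad(2-\zeta)\eta{\sum}'\|g_T\|^2\le\Delta+3\zeta\Theta.$$

**Proof.** We may take $\theta=0$ for part 2. Let $\Delta_t$ be the decrease of $q$ in step $t$. Lemma II.4(1) gives
$$\Delta_t\ge\varepsilon\|g_T\|^2+(1-\zeta)\varepsilon\|g_{T'}\|^2.\tag{5}$$
Hence there are a step $t_0$ in the first $V$ iterations and a step $t_1$ in the last $V$ iterations at whose starting points $\|g_T\|^2\le\Delta/(\eta V)$. We consider the steps $t_0\le t<t_1$.

*The potential.* We maintain a set $J\subseteq T$, empty at $t_0$. In each step put
$$J^+=(J\cap T')\cup E,\qquad J'=\{i\in J^+:g_ig_i'>0\},$$
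where $g'$ is the new gradient. By induction,
$$p_ig_i\le0\qquad(i\in J).\tag{6}$$
Indeed, this inequality also holds on $E$, where $p_i=0$. Thus $p_i'g_i\le0$ on $J^+$, and $p_i'g_i'\le0$ on $J'$.

Define
$$\Phi=\|g_J\|^2-\|g_{T\setminus J}\|^2,\qquad \psi=\|g_E\|^2-\|g_{X\cap J}\|^2+\|g_{X\setminus J}\|^2.$$
Replacing $(T,J)$ by $(T',J^+)$ while keeping $g$ fixed changes $\Phi$ by $\psi$.

Let $m=|X\setminus J|$. A selection step has $|J^+|=|J|+1+m$. Let $n$ be the smaller of $k$ and the sum of $1+m$ over the selection steps considered. Then $|J^+|\le n$ throughout.

*The change of support.* In a selection step, some entering index attains $\|g_{T^c}\|_\infty$. Match the other entering indices $j$ with the leaving indices $i$. Each pair has $\varepsilon|g_j|\ge|z_i|$.

If $i\in J$, then (6) gives $z_i^2\ge p_i^2+\varepsilon^2g_i^2$, so
$$g_j^2-g_i^2\ge p_i^2/\varepsilon^2.$$
If $i\notin J$, then $p_i=z_i+\varepsilon g_i$ gives
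$$g_j^2+g_i^2\ge\frac{\theta^2}2+\frac{z_i^2+\varepsilon^2g_i^2}{2\varepsilon^2}\ge\frac{\theta^2}2+\frac{p_i^2}{4\varepsilon^2}.$$
With $\xi=-p_X$, we obtain
$$\psi\ge\|g_{T^c}\|_\infty^2+\frac{m\theta^2}2+\frac{\|\xi\|^2}{4\varepsilon^2}.\tag{7}$$
In a feedback step, $\psi=0$ and $\xi=0$.

The matching also shows that $\|g_E\|\ge\|g_{X\cap J}\|$. Hence $\big|\|g_{T'}\|^2-\|g_T\|^2\big|\le\psi$, and (5) yields
$$(2-\zeta)\varepsilon\max\{\|g_T\|^2,\|g_{T'}\|^2\}\le\Delta_t+\varepsilon\psi.\tag{8}$$

*The change of gradient.* Put $v=g_{J^+}$, $w=g_{T'\setminus J^+}$ and $\chi=(Hd)_{T'}$. Then $d=-\varepsilon(v+w)+\xi$, and $g'=g+\chi$ on $T'$. For $i\in J^+\setminus J'$ we have $|g_i'|\le|\chi_i|$, so removing $i$ from $J^+$ lowers $\Phi$ by at most $2\chi_i^2$. It follows that
$$\Phi'-\Phi\ge\psi+2\langle v-w,Hd\rangle-\|\chi\|^2.$$
The mixed terms in $v$ and $w$ cancel:
$$2\langle v-w,Hd\rangle=-2\varepsilon\langle v,Hv\rangle+2\varepsilon\langle w,Hw\rangle+2\langle v-w,B\xi\rangle.$$
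Let $Y=\langle v,Bv\rangle+\langle w,Bw\rangle$. Since $B$ is positive semidefinite and $\varepsilon\Lambda_{2k}\le\zeta$,
$$2|\langle v-w,B\xi\rangle|\le2\sqrt{2Y\zeta/\varepsilon}\,\|\xi\|\le32\zeta\varepsilon Y+\frac{\|\xi\|^2}{16\varepsilon^2},$$
$$\|\chi\|^2\le2\Lambda_{2k}\langle d,Bd\rangle+2\rho^2\varepsilon^2\|g_{T'}\|^2\le6\zeta\varepsilon Y+\frac{6\zeta^2\|\xi\|^2}{\varepsilon^2}+8\zeta\varepsilon\|g_{T'}\|^2.$$
Now use $\langle v,Bv\rangle\le\Lambda_n\|v\|^2$ and $\langle w,Bw\rangle\ge\ell_k\|w\|^2$. With $h=\max\{\Lambda_n-\rho,\rho-\ell_k\}\in[0,2\Lambda_n]$, we get
$$\Phi'-\Phi\ge\psi-\frac{\|\xi\|^2}{8\varepsilon^2}-2\varepsilon(h+23\zeta\Lambda_n)\|g_{T'}\|^2.$$
Substituting (8) gives
$$(1-3\zeta)\psi-\frac{\|\xi\|^2}{8\varepsilon^2}\le\Phi'-\Phi+(h+30\zeta\Lambda_n)\Delta_t.\tag{9}$$

*Summation.* By the choice of $t_0$ and $t_1$, the right sides of (9) sum to at most $\Theta$. By (7), the left side for a selection step is at least $(1-3\zeta)(1+m/2)\theta^2$. This proves part 1.

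The left side is also at least $\psi/3$. Hence $\sum\psi\le3\Theta$, and (7) gives the first inequality of part 2.

For the second inequality, apply (8) to each selection step in $\sum'$ and (5) to the feedback step preceding it. When $\rho=0$, a feedback step multiplies $g_T$ by the contraction $I-\varepsilon_2B_{TT}$. Its decrease is therefore at least $(2-\zeta)\varepsilon_2\|g_T\|^2$, with $g_T$ evaluated after the step. Adding these estimates completes the proof. ∎

**Lemma III.2.** *Suppose that $2K\le N\nu^{1/4}$ and $\eta\Lambda_{2K}\to0$. Then $\lambda_k=\lambda$ for $k\le K$. If moreover $W\ge M/L$ and $\eta W^2L/M\ge1$, then*
$$f_{k+W}\le(1-c)f_k\qquad(k+W\le K),$$
*where $c>0$ is absolute.*

**Proof.** The first claim follows from $\|A_{T_k}\|^2\le\nu\Lambda_K\le\lambda\eta\Lambda_K$.

Let $\Delta=f_k-f_{k+W}$. We may assume $\Delta\le f_k/2$. By (P3) with $a=1/4$ and Lemma II.4(4), every entering index in the block has $g_j^2\ge Lf_k/(6M)$.

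Apply Lemma III.1(1) with $V=\lfloor W/3\rfloor$, and put $n'=\max\{W/3,n/2\}$. By (P2) and the assumptions on $W$, both $\Lambda_n$ and $1/(\eta V)$ are at most $Cn'L/M$. Thus $n'Lf_k/M\le Cn'L\Delta/M$. ∎

We can now state the main result.

**Theorem III.3.** *Suppose that*
$$\nu\to0,\qquad\eta L\to0,\qquad\Gamma\to\infty,\qquad1\le s=o(M/L).$$
*Fix $\beta>0$ and a sequence $\Gamma_0=o(\Gamma)$. With probability tending to one, the following hold for all $s$-sparse $x$, all $e$ and all $0\le k\le N$.*

**(a)** *There is a constant $C_\beta$, depending only on $\beta$, such that*
$$\|x-\mu^k\|\le\exp\big(-(\varphi_k^2/4-\beta)\Gamma\big)\|x\|+C_\beta\sqrt\Gamma\,\sigma.$$

**(b)** *If $e=0$, $x\ne0$ and $\min_{i\in S}|x_i|\ge\exp(-\Gamma_0)\|x\|$, then*
$$\|x-\mu^k\|\ge\exp\big(-(\varphi_k^2/4+\beta)\Gamma\big)\|x\|.$$

**Proof.** We may assume $\beta<1/20$. Constants may depend on $\beta$. Put $K=C_0M$, where $C_0\ge3$ is an absolute integer chosen in Step 2. By (P2), $\eta\Lambda_{2K}=O(\eta L)\to0$. Hence Lemmas III.1 and III.2 apply up to iteration $K$, with $\zeta=o(1)$.

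*Step 1: the upper bound for $k=O(M/L)$.* Choose $\kappa^*$ with $\varphi(\kappa^*)^2=1-\beta$, and put $K_1=\lfloor\kappa^*M/2L\rfloor$. By (P1), for $k\le K_1$,
$$\|x-\mu^k\|\le C(\sqrt{f_k}+\sigma).\tag{10}$$
Divide these iterations into blocks of length $W=\lceil\beta/\eta\rceil=o(M/L)$, and take $V=\lceil\beta W\rceil$. In each block, Lemma III.1 has $\Theta\le C\Delta$.

Order the entries so that $|x_1|\ge\dots\ge|x_s|$, and put $\tau_i=\|(x_i,\dots,x_s)\|$. Consider a block that starts with $f=D^2>0$ and ends at iteration $k'$. Assume that $\sigma\le\beta D$, and put $\ell=\ell_{k'+s}$.

Let $\hat x$ retain the entries of $x$ with $\tau_i>\beta D$. Then $\|x-\hat x\|\le\beta D$, so $f(\hat x)\le9\beta^2D^2$.

Let $(\mu,T)$ be the start of an iteration in the block, and let $Z=\operatorname{supp}(\hat x)\setminus T$. By (10), $\|x_Z\|\le CD$. The last $|Z|$ nonzero entries of $\hat x$ have norm at most $\|x_Z\|$, so each of their indices has $\tau_i\le(C+1)D$. Therefore
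$$|Z|\le m(D):=\#\{i:\beta D<\tau_i\le(C+1)D\}.$$
Strong convexity of $f$ on the coordinates $T\cup Z$ gives $\|g_{T\cup Z}\|^2\ge\ell\,(f(\mu)-f(\hat x))$. Thus
$$\|g_T\|^2\ge\ell\big((1-9\beta^2)D^2-\Delta\big)-m(D)\|g_{T^c}\|_\infty^2.$$
Insert this into Lemma III.1(2). Since $\eta W=\beta+o(1)$ and $W-2V=(1-2\beta-o(1))W$, we obtain
$$2(1-3\beta)\eta W\ell\le\big(1+3\beta+C\eta\,m(D)\big)\frac\Delta{D^2}.\tag{11}$$

Sum (11) over the complete blocks ending by iteration $k$. If $f_k=0$ there is nothing to prove, and otherwise $\sum\Delta/D^2\le\log(f_0/f_k)$.

A fixed index $i$ is counted by $m(D)$ only while $D$ lies in an interval whose endpoints have ratio $(C+1)/\beta$. Those blocks contribute at most $1+2\log((C+1)/\beta)$ to $\sum\Delta/D^2$. Hence
$$\eta\sum m(D)\Delta/D^2\le C\eta s=o(\Gamma).$$
On the left side, (P1) and (2) give $\sum2\eta W\ell\ge\Gamma\varphi_k^2/2-o(\Gamma)$. Consequently,
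$$\log(f_0/f_k)\ge(1-6\beta)\Gamma\varphi_k^2/2-o(\Gamma),$$
unless $\sigma>\beta D$ at the start of one of the blocks. In that case $\sqrt{f_k}\le\sigma/\beta$. Using $f_k\le f_0$ and $\sqrt{f_0}\le2\|x\|+\sigma$, we conclude that
$$\sqrt{f_k}\le2\exp\big(-(\varphi_k^2/4-2\beta)\Gamma\big)\|x\|+C\sigma\qquad(k\le K_1).\tag{12}$$

*Step 2: the rest of the run.* Starting at $K_1$, use blocks of length $W=\lceil M/L\rceil$. By Lemma III.2, each block ending by iteration $K$ multiplies $f$ by at most $1-c$. There are at least $C_0L/2$ such blocks. Choose $C_0$ so that together they multiply $f$ by at most $\nu^2$.

By Lemma II.5, the displacements within these blocks are bounded by a geometric series with sum $C\sqrt{\Gamma f_{K_1}}$. The remaining displacement is at most $(\sqrt{\eta N}+2)\nu\sqrt{f_{K_1}}$, and $\eta N=\Gamma L/\nu$. Therefore
$$\|\mu^k-\mu^{K_1}\|\le C\sqrt{\Gamma f_{K_1}}\qquad(K_1\le k\le N).$$
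Together with (10), (12) and $\varphi_{K_1}^2=1-\beta-o(1)$, this proves (a) with $3\beta$ in place of $\beta$. Since $\beta$ is arbitrary, (a) follows.

*Step 3: reduction of (b) to a Rayleigh quotient.* Let $x$ be as in (b), and write $u^k=\mu^k-x$. For each fixed $\kappa>0$, part (a) gives $\|u^k\|<\frac12\min_{i\in S}|x_i|$ whenever $\kappa_k\ge\kappa$. Letting $\kappa$ tend to zero slowly, we find $k_0=o(M/L)$, with $k_0\ge s$, such that this holds for all $k\ge k_0$. Since $x^{k+1}-x=\mathbb Pu^k$, it follows that $S\subseteq T_k$ for all $k\ge k_0$.

By Lemma II.4(2) and (P2), each step up to iteration $k_0$ changes the error $u$ by at most $6\varepsilon\|u\|$. Hence
$$\|u^k\|\ge\exp(-7\eta k_0)\|x\|=\exp(-o(\Gamma))\|x\|\qquad(k\le k_0).\tag{13}$$

After iteration $k_0$, the error is supported on $T$ and no index of $S$ enters or leaves. The error therefore performs steps in the sense of Definition II.3, with $\rho=0$ and $b=0$. For any $\rho\in[0,2]$,
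$$I-\varepsilon B=(1-\varepsilon\rho)(I-\tilde\varepsilon H),\qquad\tilde\varepsilon=\frac{\varepsilon}{1-\varepsilon\rho}.$$
After rescaling, the error thus also performs steps with shift $\rho$, with $b=0$, and with lengths $\tilde\varepsilon$. By (4), these satisfy $\langle d,Hd\rangle\le\|d\|^2/\tilde\varepsilon$.

Let $R=\langle u,Bu\rangle/\|u\|^2$, and let $R_k$ be its value at $u^k$. By (P2), $R_{k_0}\le1+o(1)$. Taking $\rho=R$ in Lemma II.4(1) shows that $R$ never increases. Taking $\rho=0$ in Lemma II.4(3) gives $\|u'\|^2\ge(1-2\varepsilon R)\|u\|^2$. In particular the error never vanishes, and
$$\log\|u^k\|\ge\log\|u^{k_0}\|-(1+o(1))\,\eta\sum_{j=k_0}^{k-1}R_j.\tag{14}$$

*Step 4: decay of the Rayleigh quotient.* Take
$$W=\lceil\Gamma^{1/3}/\eta\rceil,\qquad V=\lceil\Gamma^{1/6}/\eta\rceil,\qquad\omega=2WL/M=O(\Gamma^{-2/3}).$$
Fix $\alpha\in(0,1]$. Consider a block from iteration $k-W\ge k_0$ to iteration $k\le K$, and put $h_0=1-\ell_k+\alpha$. We claim that, uniformly over these blocks,
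$$R_k\le R_{k-W}\Big(1-(1-o(1))\frac\omega{h_0}\Big).\tag{15}$$

Put $\rho=R_{k-W}$, which we may assume is positive. Let $p$ be the rescaled error for this shift, with $\|p\|=1$ at the start of the block. Then $q$ decreases from $0$ to $-\Delta$. Lemma II.4(3) gives $1\le\|p\|^2\le1+4\eta W\Delta$ throughout. Thus
$$\rho-R_k\ge\frac{\Delta}{1+4\eta W\Delta}.$$
The right side is increasing in $\Delta$, and $\eta W\omega\to0$. It therefore suffices to show that $\Delta>\rho\omega/h_0$.

Suppose otherwise. Then throughout the block
$$\langle p,Bp\rangle=q(p)+\rho\|p\|^2\ge(1-\omega/\alpha)\rho.$$
Apply (P3) to $r=Ap$, with $a$ arbitrarily close to $1$, and then Lemma II.4(4). Every entering index has
$$g_j^2\ge\theta^2=(1-o(1))\,2L\rho/M.$$
Lemma III.1(1) and (P2) now give $nL/M\le C(1+nL/M)\,\omega/\alpha$. Hence $n=o(M/L)$ and $\Lambda_n=1+o(1)$.

Since $\ell_k\le\rho\le1+o(1)$, we have $\Theta\le(1-\ell_k+o(1))\Delta$. A second application of Lemma III.1(1) gives
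$$(1-o(1))\rho\omega\le(1-\ell_k+o(1))\Delta\le\frac{h_0-\alpha+o(1)}{h_0}\,\rho\omega.$$
This is impossible, because $h_0\le2$. Thus (15) holds.

*Step 5: summation.* With $\alpha=1$, inequality (15) gives
$$R_k\le2\exp(-\kappa_k/3)\qquad(k_0\le k\le K).\tag{16}$$
In particular $R_k\le R_K\le2\nu^2$ for $k\ge K$. These late iterations contribute at most $2\eta N\nu^2=2\Gamma L\nu=o(\Gamma)$ to (14).

When $\kappa_k$ is bounded, (15) and (P1) give
$$R_k\le\exp\Big(-\int_0^{\kappa_k}\frac{d\kappa}{\varphi(\kappa)+\alpha}\Big)+o(1).$$
Letting $\alpha\downarrow0$ and using (2), we get $R_k\le1-\varphi_k+o(1)$, uniformly on bounded ranges of $\kappa_k$. The tail is controlled by (16). Hence, uniformly for $k_0\le k\le N$,
$$\eta\sum_{j=k_0}^{k-1}R_j\le\frac\Gamma2\int_0^{\kappa_k}(1-\varphi)+o(\Gamma)=\frac{\Gamma\varphi_k^2}4+o(\Gamma).$$
With (13) and (14), this proves (b). ∎

For fixed $\lambda\ge1$, the theorem and one further use of Lemma III.2 locate the recovery threshold.

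**Corollary III.4.** *Fix $\lambda\in[1,\infty]$ and let $e=0$. Suppose that $M=o(N)$ and $1\le s=o(M/L)$. With probability tending to one, the following hold.*

1. *If $M/\sqrt{N\log N}\to\infty$, then*
$$\sup_{0<\|x\|_0\le s}\frac{\|x-\mu^N\|}{\|x\|}=\exp\Big(-(1+o(1))\frac{(1+1/\lambda)M^2}{4N\log(N/M)}\Big).$$
*Every signal as in Theorem III.3(b) has this error exponent.*
2. *If $M/\sqrt{N\log N}\to0$, then $\|x-\mu^k\|\ge(1-o(1))\|x\|$ for all $s$-sparse $x$ and all $k\le N$.*

**Proof.** In the first case, $\Gamma\to\infty$, $\eta L\to0$ and $\varphi_N\to1$. Apply Theorem III.3. Every $1$-sparse signal satisfies the hypothesis of part (b) with $\Gamma_0=0$.

In the second case, $\Gamma\to0$. Put
$$K=\lfloor N^{2/3}\rfloor,\qquad W=\Big\lceil\frac{M}{L\sqrt\Gamma}\Big\rceil\le\sqrt N.$$
These satisfy the hypotheses of Lemma III.2, and $\eta W\le2\sqrt\Gamma$.

A step increases $\|p_S\|$ by at most $\varepsilon\|g_S\|\le\varepsilon\sqrt{\Lambda_sf}$. Summing over the blocks, and then over the remaining iterations, gives
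$$\|\mu^k_S\|\le C\big(\eta W+\eta N\exp(-cN^{1/6})\big)\sqrt{f_0}\le C\sqrt\Gamma\,\|x\|=o(\|x\|).$$
Since $\|x-\mu^k\|\ge\|x\|-\|\mu_S^k\|$, the claim follows. ∎

For $\lambda=\infty$ the iterates depend only on the affine solution space. In that case the corollary applies directly to the Gaussian measurements $Gx$.

### B. Computational complexity and the choice of $\lambda$

For $\lambda\ge1$, an iteration costs $O(MN)$ operations. For the signals in Theorem III.3(b), the fraction of the final error exponent reached at iteration $k$ is $\varphi_k^2+o(1)$. Since $\varphi(2)^2\approx0.90$, about nine tenths of the attainable digits are present after $M/\log(N/M)$ iterations. Continuing to iteration $N$ supplies the rest and does not lose them.

The final exponent is proportional to $1+1/\lambda$. Every $\lambda\ge1$ therefore gives at most twice the digits of no feedback at all, and the same threshold $\sqrt{N\log N}$.

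Stronger feedbacks remove this threshold. Suppose that $M\gg sL+L^2$ and $M=o(N)$. Choose $\lambda$ so that $\eta L\to0$ arbitrarily slowly. Theorem III.3 then applies with $\Gamma=(\eta L)\,M/L^2\to\infty$. The safeguard in (1) is inactive for the first $C_0M$ iterations. The proof remains valid if the feedback is simply switched off after them, so no matrix norm has to be computed.

## IV. Conclusion

On undersampled random Parseval frames, AdptNST+HT+subOptFB has a finite terminal accuracy, with error exponent $\Gamma/4$. It reaches this accuracy without knowledge of the sparsity and without a stopping rule. For fixed $\lambda\ge1$, recovery begins at $M\asymp\sqrt{N\log N}$, whatever the sparsity within $s=o(M/L)$.

The results are asymptotic, and we report no numerical experiments. They do not cover the critical window $\Gamma\asymp1$ or feedbacks computed from a frame that is not Parseval. The factor $\sqrt\Gamma$ in the noise bound is not claimed to be sharp.
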